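# WHICH FORMS OF INFLUENCE ADMIT AN INDEX POLICY?

Claude

*Autonomous unpublished manuscript*

Index policies are known to be optimal when idle bandits affect the current reward additively or, as in Nash's model, multiplicatively. We allow the reward to depend on all of the bandits in an arbitrary way and find every reward structure for which a single index rule is optimal whatever the dynamics. Under discounting there are exactly three kinds: the two known ones and a third, which first appears with four bandits and includes $k$-out-of-$n$ systems. Without discounting, influence must act through the gradient of a supermodular multi-affine polynomial. In every case the index is a ratio of Nash's type. The dominating policy condition of Whittle and Glazebrook extends to all the discounted structures.

**1. Introduction.** In the problem solved by Gittins (1979), one of $N$ Markov chains, or bandits, is advanced at each epoch while the others stay frozen. Choosing bandit $j$ at time $t$ earns $\alpha^tR(x_j)$, and it is optimal always to choose a bandit of largest index. Two ways of letting the idle bandits enter the reward are known to preserve this conclusion. In the tax problem of Varaiya, Walrand and Buyukkoc (1985) they contribute a sum $\sum_{i\ne j}Q(x_i)$. In the model of Nash (1980) the reward is

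$$R(x_j)\prod_{i\ne j}Q(x_i). \tag{1.1}$$

Glazebrook (1993), who calls $Q$ an influence function, identified the indices for (1.1) with equivalent retirement rewards and penalties. He also carried Whittle's (1980) theorem on competing Markov decision processes (MDPs) over to that model. Sums and products are again the two cases treated by Eliaz, Fershtman and Frug (2024). Without discounting, Gupta, Jiang, Scully and Singla (2019) obtain optimal index policies for bandits which interact through a matroid.

Are these the only possibilities? We replace (1.1) by arbitrary functions $r_j(x_1,\ldots,x_N)$ and ask when some index rule is optimal for all dynamics. Nothing is assumed about the form of the $r_j$ or of the index. We do require the same rule to be applied to every bandit, and we allow bandits to terminate. Section 6 shows why both provisions are needed. The results are these:

1. An optimal index rule exists if and only if the gain from interchanging two consecutive moves is a nonnegative multiple of a $2\times2$ determinant whose columns lie in a half-plane. This is proved in Sections 3 and 4.
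2. The condition can be solved completely (Section 5). For $\alpha<1$ the reward is additive, multiplicative, or a monotone symmetric multi-affine function of the influences of the idle bandits. For $\alpha=1$ it is $A_j(x_j)+R(x_j)\,\partial_j\Phi\{Q(x_1),\ldots,Q(x_N)\}$, with $\Phi$ multi-affine and supermodular.
3. The last two forms give index theorems which appear to be new. For example, in a reliability model the index policy for the linear tax problem maximises the number of working idle components in distribution, and not only in mean (Section 6).

Earlier converses to index theorems vary other features of the problem. Rothkopf and Smith (1984) vary the delay costs in deterministic sequencing, and Berry and Fristedt (1985) the discount sequence. Olszewski and Weber (2015) and Choi (2026) vary the final payoff in Pandora's problem. Chen and Urgun (2026) give a behavioural foundation for index rules. We know of no earlier classification of the ways in which idle bandits may affect rewards.

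**2. Reward structures and interchange gains.** Fix $N\ge2$, a discount factor $\alpha\in(0,1]$ and a nonempty set $S$, whose elements we call *marks*. A *reward structure* is a collection $r$ of functions $r_j:S^N\to\mathbb R$, $1\le j\le N$. A *bandit* has the following parts:

1. A finite state space, each state carrying a mark. Different states may carry the same mark.
2. A set of *terminal* states, possibly empty. Its hitting time $\zeta$ is the *lifetime*.
3. A Markov transition law from each nonterminal state. If $\alpha=1$, we require $\zeta<\infty$ a.s. from every state, so that $E\zeta<\infty$.

A *family* consists of $N$ independent bandits. At each epoch $t$ a nonterminal bandit $j$ is chosen. This earns $\alpha^tr_j(x_1,\ldots,x_N)$, where $x_i$ is the current mark of bandit $i$, and bandit $j$ alone makes a transition. A terminated bandit keeps its mark, and the process ends when all have terminated. The aim is to maximise the expected total reward. Nash's model, with different functions $R_j,Q_j$ for different bandits, is obtained by marking each state with its pair of values $(R_j,Q_j)\in[0,\infty)^2$.

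DEFINITION 1. The structure $r$ is *indexable* if there is a map $\nu$, from pairs (bandit, nonterminal state) to a totally ordered set, with the following property. In every family and from every initial state, every policy which always chooses a bandit of maximal $\nu$ is optimal.

A *move* is a pair $e=(x,x')\in S^2$, giving the marks before and after a transition. A *context* is a triple $\kappa=(i,j,z)$, where $i\ne j$ and $z$ lists marks for the other $N-2$ bandits. Given $\kappa$, we write $(x,y,z)$ for the configuration with $x$ in position $i$ and $y$ in position $j$. If bandit $i$ is to make the move $e=(x,x')$ and bandit $j$ the move $f=(y,y')$, the gain from letting $i$ go first is

$$\Delta_\kappa(e,f)=r_i(x,y,z)+\alpha r_j(x',y,z)-r_j(x,y,z)-\alpha r_i(x,y',z). \tag{2.1}$$

With $\kappa^*=(j,i,z)$ we have

$$\Delta_{\kappa^*}(f,e)=-\Delta_\kappa(e,f). \tag{2.2}$$

Fix a family and a bandit $j$. Let $e_0,e_1,\ldots$ be the moves of $j$ along a sample path, and let $f_0,f_1,\ldots$ be the moves of the other bandits in some given order. These sequences may be infinite if $\alpha<1$. Put $\kappa_t=(j,i,z)$, where $i$ makes the move $f_t$ and $z$ gives the marks of the remaining bandits at that point. A *merge* is a schedule which takes moves from the two sequences, each in its own order, for as long as any remain. We say that $e_s$ *precedes* $f_t$ if $e_s$ is made while $f_t$ is still unmade.

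LEMMA 1. *The reward from any merge exceeds that from the merge which gives priority to the $f_t$ by*

$$\sum_{(s,t):\ e_s\text{ precedes }f_t}\alpha^{s+t}\Delta_{\kappa_t}(e_s,f_t).$$

PROOF. If $e_s$ and $f_t$ are adjacent, they occupy epochs $s+t$ and $s+t+1$. Putting $e_s$ first then gains $\alpha^{s+t}\Delta_{\kappa_t}(e_s,f_t)$ and affects no other epoch. For finite sequences the result follows by successive interchanges.

Otherwise $\alpha<1$. Keep at most $T$ terms of each sequence and complete the first $T$ steps of the given merge to a merge of the truncated sequences. The two rewards being compared change by $O(\alpha^T)$, and precedence is unchanged when $s+t<T$. Now let $T\to\infty$. □

For vectors $c=(g,\rho)$ and $c'=(g',\rho')$, write $[c,c']=g\rho'-\rho g'$.

DEFINITION 2. The structure $r$ is *planar* if there are numbers $W_\kappa\ge0$ and a map $c=(g,\rho):S^2\to\mathbb R\times[0,\infty)$ such that

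$$\Delta_\kappa(e,f)=W_\kappa\,[c(e),c(f)]\qquad\text{for all }\kappa,e,f. \tag{2.3}$$

By a *half-plane* we shall always mean a closed one with the origin on its boundary. Rotations preserve $[\cdot,\cdot]$, so it is enough for $c$ to take its values in some half-plane.

Suppose that $r$ is planar. For a bandit started in state $\xi$, with moves $e_0,e_1,\ldots$, and a stopping time $\tau\le\zeta$, put

$$c(\xi,\tau)=\big(g(\xi,\tau),\rho(\xi,\tau)\big)=E\sum_{t<\tau}\alpha^tc(e_t).$$

DEFINITION 3. The *ratio index* of a nonterminal state $\xi$ is

$$I(\xi)=\sup_{\tau\ge1}\ g(\xi,\tau)/\rho(\xi,\tau),$$

where $a/0$ means $+\infty$ if $a>0$ and $-\infty$ if $a\le0$.

For (1.1) with $R,Q\ge0$, equation (2.3) holds with $g=\alpha Q(x')-Q(x)$ and $\rho=R(x)$. In that case $I$ is minus the reciprocal of the Nash index, and the usual order on $[-\infty,\infty]$ corresponds to the preference ordering in Glazebrook (1993).

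Let $d_\lambda=(\lambda,1)$ for real $\lambda$, and let $d_{\pm\infty}=(\pm1,0)$. Thus $[c,d_\lambda]=g-\lambda\rho$ and $[c,d_{\pm\infty}]=\mp\rho$. Define the retirement values

$$\phi(\xi,\lambda)=\sup_{\tau\ge0}\,[c(\xi,\tau),d_\lambda],\qquad \psi(\xi,\lambda)=\sup_{\tau\ge1}\,[c(\xi,\tau),d_\lambda].$$

Then $\phi=\max(0,\psi)$ at nonterminal states and $\phi=0$ at terminal ones. All entry times below are truncated at $\zeta$.

LEMMA 2. *Let $\xi$ be nonterminal and $\lambda\in[-\infty,\infty]$.*

(i) *We have $\psi(\xi,\lambda)\ge0$ if $\lambda\le I(\xi)$, and $\psi(\xi,\lambda)\le0$ if $\lambda\ge I(\xi)$. The entry times to $\{I<\lambda\}$ and to $\{I\le\lambda\}$ both attain $\phi(\xi,\lambda)$.*

(ii) *If $\lambda=I(\xi)$ and $\tau$ is the entry time to $\{I<\lambda\}$, then $c(\xi,\tau)=wd_\lambda$ for some $w\ge0$.*

PROOF. We use two standard facts about finite-state stopping problems. The supremum $\psi$ is attained by one of the finitely many rules which make one move and then stop on entry to a set. Also, any rule which continues only where $\psi\ge0$, and stops before $\zeta$ only where $\psi\le0$, attains $\phi$.

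(i) On the real line, $\psi(\xi,\cdot)$ is the maximum of finitely many affine functions $g-\lambda\rho$. By Definition 3 it is positive exactly when $\lambda<I(\xi)$. Continuity then gives the two inequalities for real $\lambda$.

Since $\rho\ge0$, we always have $\psi(\xi,+\infty)\le0\le\psi(\xi,-\infty)$. If $I(\xi)=+\infty$, one of the affine functions has $\rho=0$, so $\psi(\xi,+\infty)=0$. If $I(\xi)=-\infty$, then $\rho(\xi,\tau)=0$ for all $\tau$, so $\psi(\xi,-\infty)=0$. This proves the inequalities in all cases, and the claim about entry times follows.

(ii) By (i), $[c(\xi,\tau),d_\lambda]=0$, so $c(\xi,\tau)=wd_\lambda$ for some real $w$. If $\lambda$ is finite, then $w=\rho(\xi,\tau)\ge0$. If $\lambda=-\infty$, then $w=-g(\xi,\tau)$, and $w<0$ would give $I(\xi)=+\infty$. If $\lambda=+\infty$, then $\tau$ is also the entry time to $\{I<\lambda'\}$ for large real $\lambda'$, and so $w=g(\xi,\tau)=\phi(\xi,\lambda')\ge0$. □

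**3. Index policies for planar structures.** The following proof adapts the verification argument of Whittle (1980) and the accounting used by Gittins (1989) and Glazebrook (1993). Lemma 1 allows that accounting to be carried out from (2.3) alone.

THEOREM 3. *If $r$ is planar, then every policy which always chooses a bandit of maximal ratio index is optimal.*

PROOF. Let $\pi^*$ select a bandit of maximal index, taking the lowest numbered in case of a tie. It continues that bandit until it terminates or its index falls strictly below the value at selection, and then selects again. Call each such spell a *run*, and call the index at its start its *level*. Let $V(\xi)$ be the value of $\pi^*$ from $\xi=(\xi_1,\ldots,\xi_N)$. For nonterminal $\xi_j$, let $V_j(\xi)$ be the value of choosing $j$ once and then starting $\pi^*$.

Fix $j$ and apply $\pi^*$ to the other $N-1$ bandits on their own. This produces moves $f_0,f_1,\ldots$, grouped into runs $n=0,1,\ldots$. Let run $n$ belong to bandit $i_n$ and have level $\lambda_n$, and let $\mathcal H_n$ be the history of these bandits when it starts. The levels are nonincreasing. The context $\kappa_t$ is constant during a run, so Lemma 2(ii) gives

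$$E\Big[\sum_{t\in\text{run }n}\alpha^tW_{\kappa_t}c(f_t)\Bigm|\mathcal H_n\Big]=w_nd_{\lambda_n},\qquad w_n\ge0.$$

We put $w_n=0$ if there is no run $n$.

Now insert the moves of $j$ before, between and after these runs. Suppose that the number $\tau_n\le\infty$ which precede run $n$ is, given $\mathcal H_n$, a stopping time for bandit $j$. By Lemma 1, (2.3) and independence, the resulting policy has value

$$V^0+\sum_nE\big\{w_n\,[c(\xi_j,\tau_n),d_{\lambda_n}]\big\}, \tag{3.1}$$

where $V^0$ is the value obtained by giving $j$ lowest priority. All sums converge absolutely, by discounting or because lifetimes have finite means.

The policy $\pi^*$ for the whole family is of this kind. For it, $\tau_n$ is the entry time of bandit $j$ to $\{I<\lambda_n\}$ if $j<i_n$, and to $\{I\le\lambda_n\}$ if $j>i_n$. The policy defining $V_j$ is also of this kind, with the same entry times counted from time 1. Hence, by Lemma 2(i),

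$$V(\xi)-V_j(\xi)=\sum_nE\big[w_n\{\phi(\xi_j,\lambda_n)-\psi(\xi_j,\lambda_n)\}\big]\ge0. \tag{3.2}$$

If $j$ has maximal index, then $\lambda_n\le I(\xi_j)$ for all $n$, and every term vanishes. Thus $V$ solves the optimality equation, and every bandit of maximal index attains the maximum in it. The problem is finite, and is either discounted or of bounded expected duration, so the theorem follows. □

If $\rho>0$ and some $W_\kappa>0$, the index is unique apart from relabelling and the treatment of ties. To see this, place two bandits with different ratio indices in the context $\kappa$, all the others being terminal. By (3.2) it is strictly suboptimal to start with the lower one.

We next give each bandit its own decisions. Let $\alpha<1$, and let each bandit be a finite MDP with marked states, none of them terminal. The reward $r_j$ may also depend on the action $a$ taken in bandit $j$. A move is now a triple $(x,a,x')$, and (2.1) and Definition 2 are read accordingly. Once a stationary policy is fixed within each bandit, all the preceding arguments apply unchanged.

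DEFINITION 4. A stationary policy $\hat\pi$ for one bandit is *dominating* if, for every state and every real $\lambda$, the supremum of $g-\lambda\rho$ over all policies and stopping times equals the value $\phi$ computed under $\hat\pi$.

For (1.1), put $\lambda=-1/M$. Negative $\lambda$ then gives the maximisation problem with retirement reward $M$, and positive $\lambda$ the minimisation problem with retirement penalty $M$. So in that case the existence of a dominating policy is Condition D of Glazebrook (1993).

THEOREM 4. *Suppose that the structure is planar and that each bandit $j$ has a dominating policy $\hat\pi_j$. Then it is optimal to use the $\hat\pi_j$ within bandits and the resulting ratio indices between them.*

PROOF. Let $V$ be the value of $\pi^*$ when the $\hat\pi_j$ are used. Take any action in bandit $j$ and then start $\pi^*$. The value obtained has the form (3.1). The term $V^0$ does not depend on the action, since a bandit of lowest priority is never chosen. For real $\lambda_n$, domination bounds the bracket in (3.1) by $\phi(\xi_j,\lambda_n)$. The same bound holds for $\lambda_n=\pm\infty$, on dividing by $|\lambda|$ and letting $\lambda\to\pm\infty$. Hence no initial action improves on $V$, and $V$ solves the optimality equation. □

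**4. Indexable structures are planar.** We return to bandits without decisions. Throughout this section $r$ is indexable, with index rule $\nu$.

Take consecutive moves $e_k=(x_k,x_{k+1})$, $0\le k\le n$, and numbers $p_1,\ldots,p_n\in(0,1)$. The corresponding *job* is a bandit with nonterminal states $0,\ldots,n$, where state $k$ has mark $x_k$. From state $k$ it passes to state $k+1$ with probability $p_{k+1}$, and otherwise to a terminal state with mark $x_{k+1}$. Here $p_{n+1}=0$. Regard moves as basis vectors and extend each $\Delta_\kappa$ bilinearly. The *occupation vector* of state $k$ is

$$u_k=\sum_{l=k}^n\alpha^{l-k}p_{k+1}\cdots p_l\ e_l .$$

Consider two jobs, in states with occupation vectors $u$ and $v$. Suppose that, from its present state onward, the index of the first never falls below the present index of the second. Put them in any two positions, with all other bandits terminal and arbitrarily marked. Completing the first job and then the second is an index policy, so it is at least as good as the reverse order. Lemma 1, independence and (2.2) give

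$$\Delta_\kappa(u,v)\ge0\ge\Delta_\kappa(v,u)\qquad\text{for all }\kappa. \tag{4.1}$$

Call state $k$ of a job *solid* if $\nu(l)\ge\nu(k)$ for all $l>k$. Let $U$ be the set of occupation vectors of solid states. It contains every single move. Write $u\to v$ if $\Delta_\kappa(u,v)>0$ for some $\kappa$. By (4.1), $\nu$ strictly decreases along any arrow between solid states. Choosing one solid state for each vector, we see that *the relation $\to$ has no cycles on $U$*, loops included.

Since we know nothing about $\nu$, it is not obvious that there are many solid states. The next lemma supplies them.

LEMMA 5. *Let $S_0\subseteq S$ be finite, and suppose that $\Delta_\kappa(e,f)\ne0$ for some $\kappa$ and some $e,f\in S_0^2$. Then $U$ contains a nonempty open subset of the space spanned by $S_0^2$.*

PROOF. On the finite set $S_0^2$, the relation $\to$ is nonempty and acyclic. Hence there is an arrow $f^*\to e^*$ such that no arrow leads from $e^*$ to a move in $S_0^2$. By (2.2), there is then a context $\kappa$ with

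$$\Delta_\kappa(f^*,e^*)>0,\qquad \Delta_\kappa(f,e^*)\ge0\quad\text{for all }f\in S_0^2.$$

Choose consecutive moves in $S_0^2$ such that $e_0=e^*$, $e_n=f^*$, and every element of $S_0^2$ occurs among $e_1,\ldots,e_n$. For $k\ge1$, the vector $u_k$ is nonnegative, gives positive weight to $f^*$, and does not depend on $p_1$. In particular $\Delta_\kappa(u_k,e^*)>0$. Since $u_0=e^*+\alpha p_1u_1$, the inequalities

$$\Delta_\kappa(u_k,u_0)>0,\qquad1\le k\le n, \tag{4.2}$$

hold when $p_2,\ldots,p_n$ are fixed and $p_1$ is small. They therefore hold on a nonempty open set of vectors $p$.

For each such $p$, state 0 is solid. If it were not, the smallest index of the job would be attained at some state $k\ge1$. Applying (4.1) to two copies of the job, in states 0 and $k$, would give $\Delta_\kappa(u_k,u_0)\le0$, contrary to (4.2).

Finally, the map $p\mapsto u_0$ is open. It is the composition of $p\mapsto(\alpha^lp_1\cdots p_l)_{1\le l\le n}$, a homeomorphism between open subsets of $\mathbb R^n$, with an affine map onto the span of $S_0^2$. □

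In utility theory, transitivity is known to force a skew-symmetric bilinear preference to compare ratios of linear functionals; see Chew (1983) and Fishburn (1983). We need a local version of that idea for many forms at once.

LEMMA 6. *Under the hypothesis of Lemma 5, each $\Delta_\kappa$ is alternating and has rank at most two on the span of $S_0^2$. Any two of these restricted forms which are nonzero are positive multiples of one another.*

PROOF. Let $C\subseteq U$ be the open set given by Lemma 5. As there are no loops, (2.2) gives $\Delta_\kappa(u,u)=0$ on $C$, and hence on the whole space.

Suppose that $\Delta=\Delta_\kappa$ has rank at least four. Choose $u\in C$ outside its kernel. Extending $u$ to a symplectic basis modulo the kernel gives $a,b$ with $\Delta(u,a)=\Delta(u,b)=0$ and $\Delta(a,b)=1$. For small $\varepsilon>0$,

$$u+\varepsilon a\ \to\ u+\varepsilon b\ \to\ u-\varepsilon(a+b)\ \to\ u+\varepsilon a$$

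is a cycle in $C$, since $\Delta$ equals $\varepsilon^2$ on each consecutive pair. This is impossible. So the rank is at most two, and $\Delta$ satisfies the determinant identity

$$\Delta(u,v)\Delta(a,b)=\Delta(u,a)\Delta(v,b)-\Delta(v,a)\Delta(u,b). \tag{4.3}$$

Let $\Delta$ and $\Delta'$ be two nonzero forms in the collection. As there are no cycles of length two, $\Delta(u,v)\Delta'(u,v)\ge0$ on $C\times C$. Taking $v=u+\varepsilon a$ shows that $\Delta(u,a)\Delta'(u,a)\ge0$ for all $u\in C$ and all $a$. If $u$ lies in neither kernel, it follows that $\Delta'(u,\cdot)=\theta_u\Delta(u,\cdot)$ with $\theta_u>0$. Choose two such points $u,v$ with $\Delta(u,v)\ne0$. Evaluation at $(u,v)$ gives $\theta_u=\theta_v$, and (4.3) for the two forms then gives $\Delta'=\theta_u\Delta$. □

THEOREM 7. *A reward structure is indexable if and only if it is planar. Moreover, if $r$ is indexable and $\Delta_\kappa(e,f)\equiv W[c(e),c(f)]$ for one context $\kappa$, with $W>0$ and $c:S^2\to\mathbb R^2$, then $c$ takes its values in a half-plane.*

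PROOF. We prove the second statement first. If it fails, the origin is interior to the convex hull of $c(S^2)$, and hence to that of finitely many nonzero vectors $c(e)$. Keep one of these for each direction and list them anticlockwise. Successive angles are less than $\pi$, so successive determinants are positive. This gives a cycle of moves, which is impossible.

Planar structures are indexable by Theorem 3. Conversely, let $r$ be indexable. If every $\Delta_\kappa$ vanishes, there is nothing to prove. Otherwise choose $\kappa_0$ and moves $e^\circ,f^\circ$ with $\delta=\Delta_{\kappa_0}(e^\circ,f^\circ)>0$, and put

$$c(e)=\big(\Delta_{\kappa_0}(e^\circ,e),\ \Delta_{\kappa_0}(f^\circ,e)\big),\qquad W_\kappa=\Delta_\kappa(e^\circ,f^\circ)/\delta^2.$$

Given $e$ and $f$, apply Lemma 6 to a finite set containing the marks of $e,f,e^\circ,f^\circ$. It gives $W_\kappa\ge0$ and $\Delta_\kappa(e,f)=\delta W_\kappa\Delta_{\kappa_0}(e,f)$. By (4.3), $\delta\Delta_{\kappa_0}(e,f)=[c(e),c(f)]$. Thus (2.3) holds, and the second statement supplies the half-plane. □

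**5. The classification.** It remains to solve (2.3) for $r$. A polynomial is *multi-affine* if it has degree at most one in each variable. Such a polynomial is determined by its values on any product of sets with at least two points each.

Consider structures of the form

$$r_j(x_1,\ldots,x_N)=A_j(x_j)+R(x_j)\,\partial_j\Phi\{q(x_1),\ldots,q(x_N)\}, \tag{5.1}$$

where $A_j,R,q$ are real functions on $S$ and $\Phi$ is multi-affine. In a context $\kappa=(i,j,z)$ write

$$\Phi=\Phi_0+\Phi_iq_i+\Phi_jq_j+Wq_iq_j,$$

where the four coefficients depend on $\kappa$, and $W=\partial_i\partial_j\Phi$. Substitution in (2.1) gives

$$\begin{aligned}\Delta_\kappa(e,f)={}&(1-\alpha)\{A_i(x)+\Phi_iR(x)-A_j(y)-\Phi_jR(y)\}\\&+W\big(\{\alpha q(x')-q(x)\}R(y)-\{\alpha q(y')-q(y)\}R(x)\big).\end{aligned} \tag{5.2}$$

LEMMA 8. *Let $r$ be indexable. Either each $r_j$ depends on $x_j$ alone, or $r$ has the form* (5.1) *with the following properties. The function $q$ is nonconstant, and $R$ is nonconstant or identically* 1. *The coefficient $W$ is nonnegative in every context and positive in some. There is a function $h$ on $S$ such that, in every context,*

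$$(1-\alpha)\{A_i(x)+\Phi_iR(x)-A_j(y)-\Phi_jR(y)\}=W\{h(x)R(y)-h(y)R(x)\}. \tag{5.3}$$

PROOF. By Theorem 7, (2.3) holds. Fix a mark $o$. Subtracting (2.1) for the move $(x,o)$ from (2.1) for the move $(x,x')$ gives

$$\alpha\{r_j(x',y,z)-r_j(o,y,z)\}=W_\kappa\,[c(x,x')-c(x,o),\ c(y,y')]. \tag{5.4}$$

If every $\Delta_\kappa$ vanishes, so does the left side, and the first alternative holds. Otherwise some $W_\kappa$ is positive and $c(S^2)$ spans the plane. By (2.2) we then have $W_{\kappa^*}=W_\kappa$ for all $\kappa$.

The left side of (5.4) does not involve $x$. Hence $c(x,x')-c(x,o)$ is a function $b(x')$ of $x'$ alone. Nor does the left side involve $y'$, so $[b(x'),b(y')]=0$ and the values of $b$ lie on a line through the origin. After a linear change of coordinates of determinant one, we may therefore write

$$c(x,x')=\big(\alpha q(x')-p(x),\ R(x)\big),\qquad q(o)=0. \tag{5.5}$$

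Here $R\not\equiv0$, and if $R$ is constant we may arrange that $R\equiv1$. Equation (5.4) becomes

$$r_j(x',y,z)-r_j(o,y,z)=W_\kappa\,q(x')R(y). \tag{5.6}$$

If $q\equiv0$, the first alternative holds again. Suppose, then, that $q$ is nonconstant.

Replace the idle marks by $o$ one at a time. By (5.6), $r_j=A_j(x_j)+R(x_j)G_j$, where $G_j$ depends only on the idle marks. Since $R\not\equiv0$, (5.6) also shows that $G_j$ is affine in each $q(x_i)$ separately, with slope $W_{(i,j,z)}$. Interpolating in each coordinate between two marks with different values of $q$, we find that $G_j$ is a multi-affine polynomial in the $q(x_i)$, $i\ne j$.

Because $W_{\kappa^*}=W_\kappa$, these polynomials satisfy $\partial_iG_j=\partial_jG_i$. Hence $G_j=\partial_j\Phi$ for a polynomial $\Phi$, which is multi-affine because $\partial_jG_j=0$. This proves (5.1), with $W=W_\kappa$. Comparing (5.2) with (2.3) and (5.5) gives (5.3), with $h=q-p$. □

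THEOREM 9. *Let $0<\alpha<1$. A reward structure is indexable if and only if it has one of the following forms, where $A,R,Q$ are real functions on $S$.*

(i) *Additive influence*:
$$r_j=A(x_j)+\sum_{i\ne j}Q(x_i).$$

(ii) *Multiplicative influence*:
$$r_j=K+R(x_j)\prod_{i\ne j}Q(x_i).$$
*Here $K$ is a constant, $Q\ge0$ if $N\ge3$, and the vectors $(\alpha Q(x')-Q(x),R(x))$, $x,x'\in S$, lie in a half-plane. The last condition holds, for example, when $R$ has one sign.*

(iii) *Symmetric influence*:
$$r_j=G\{Q(x_i):i\ne j\}.$$
*Here $G$ is a symmetric multi-affine polynomial in $N-1$ variables whose first derivatives are nonnegative on $Q(S)^{N-1}$.*

PROOF. *Sufficiency.* Substitution in (2.1) gives (2.3) with the following data:

| Form | $W_\kappa$ | $c(x,x')$ |
|---|---|---|
| (i) | $1$ | $\big((1-\alpha)A(x)+\alpha Q(x')-Q(x),\ 1\big)$ |
| (ii) | $\prod_lQ(z_l)$ | $\big(\alpha Q(x')-Q(x),\ R(x)\big)$ |
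| (iii) | $\partial_1G$, its remaining arguments being the $Q(z_l)$ | $\big(\alpha Q(x')-Q(x),\ 1\big)$ |

In each case the structure is planar, and Theorem 3 applies.

*Necessity.* By Theorem 7, $\Delta_\kappa(e,e)=0$. Taking $e=(x,x)$ shows that

$$r_i=r_j\quad\text{whenever }x_i=x_j. \tag{5.7}$$

If each $r_j$ depends on $x_j$ alone, (5.7) gives (i) with $Q\equiv0$. Otherwise we use Lemma 8. After dividing $h$ by $1-\alpha$, we have

$$A_i(x)+\Phi_iR(x)-A_j(y)-\Phi_jR(y)=W\{h(x)R(y)-h(y)R(x)\}. \tag{5.8}$$

CASE 1. *$R$ is nonconstant.* The left side of (5.8) is a function of $x$ plus a function of $y$. Taking mixed differences in a context with $W>0$ gives

$$\{h(x)-h(o)\}\{R(y)-R(o)\}=\{h(y)-h(o)\}\{R(x)-R(o)\}.$$

Hence $h=\beta R+\gamma$ for constants $\beta,\gamma$, and in every context (5.8) becomes

$$A_i(x)+(\Phi_i+\gamma W)R(x)=A_j(y)+(\Phi_j+\gamma W)R(y).$$

Both sides must be constant in $x$ and $y$. Since $1$ and $R$ are linearly independent, there are constants $K,\theta_1,\ldots,\theta_N$ such that $A_i=K-\theta_iR$, and $\Phi_i+\gamma W=\theta_i$ for all $j\ne i$ and all $z$.

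Now $\Phi_i+\gamma W$ is the value of $\partial_i\Phi$ at $q_j=\gamma$. Thus the multi-affine polynomial $\partial_i\Phi-\theta_i$ vanishes on each hyperplane $q_j=\gamma$, $j\ne i$, and so equals $w_i\prod_{j\ne i}(q_j-\gamma)$. Equality of mixed derivatives shows that the $w_i$ have a common value $w$, which is nonzero because some $W>0$. With $Q=q-\gamma$ we obtain

$$r_i=K+wR(x_i)\prod_{j\ne i}Q(x_j),\qquad W=w\prod_lQ(z_l)\ge0.$$

If $N\ge3$, fix all but one of the $z_l$ at a mark where $Q\ne0$. Varying the last shows that $Q$ has one sign. Absorbing $w$ and any change of sign into $R$, we obtain the formula in (ii), with $Q\ge0$ if $N\ge3$. The half-plane condition follows from the table and the second statement of Theorem 7.

CASE 2. *$R\equiv1$ and $h$ is nonconstant.* By (5.8), $A_i-Wh$ is constant on $S$ in every context. Hence $W_{(i,j,z)}$ depends only on $i$. Being symmetric in $i$ and $j$, it is a constant $w$. After constants are absorbed into the $A_j$, we have $r_j=A_j(x_j)+\sum_{i\ne j}wq(x_i)$. By (5.7) the $A_j$ coincide, and this is (i).

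CASE 3. *$R\equiv1$ and $h$ is constant.* By (5.8) each $A_i$ is constant. Adding linear terms to $\Phi$, we may assume that $r_j=\partial_j\Phi$. Then (5.7) says that $\Phi_i=\Phi_j$ in every context, so $\Phi$ is unchanged by every transposition of its variables. Hence each $\partial_j\Phi$ is one and the same symmetric polynomial $G$ in the other variables. Its first derivatives are the coefficients $W\ge0$. This is (iii). □

THEOREM 10. *Let $\alpha=1$. A reward structure is indexable if and only if*

$$r_j=A_j(x_j)+R(x_j)\,\partial_j\Phi\{Q(x_1),\ldots,Q(x_N)\},$$

*where $R\ge0$ and $\Phi$ is multi-affine with $\partial_i\partial_j\Phi\ge0$ on $Q(S)^N$ for all $i\ne j$. An optimal index is the ratio index for $c(x,x')=(Q(x')-Q(x),R(x))$. It does not depend on $\Phi$ or on the $A_j$.*

PROOF. When $\alpha=1$, (5.2) is (2.3) with the stated $c$ and $W_\kappa=\partial_i\partial_j\Phi$. Sufficiency follows from Theorem 3.

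Conversely, let $r$ be indexable. The first alternative of Lemma 8 has the required form with $R\equiv0$ and $\Phi\equiv0$. In the second, (5.2) and Theorem 7 provide $(a,b)\ne(0,0)$ such that

$$a\{q(x')-q(x)\}+bR(x)\ge0\qquad\text{for all }x,x'.$$

Since $q$ is nonconstant, $b\ne0$. Putting $x'=x$ shows that $R$ has one sign. If $R\le0$, replace $R$, $q$ and $\Phi(\cdot)$ by $-R$, $-q$ and $\Phi(-\,\cdot)$. This changes neither $r$ nor the coefficients $W$. Now take $Q=q$. □

No symmetry of $r$ was assumed in either theorem. Under discounting it is forced, whereas for $\alpha=1$ the polynomial $\Phi$ may treat the positions quite differently.

**6. Symmetric and supermodular influence.** For $N\le3$, form (iii) of Theorem 9 adds nothing to (i) and (ii). Indeed, $a+b(q_1+q_2)+wq_1q_2$ is additive if $w=0$, and otherwise differs by a constant from $(b+wq_1)(b+wq_2)/w$.

For $N=4$ it does add something. Let $S=\{0,1\}$, and let the reward be a nondecreasing function of the number of idle marks equal to 1, with increments $\delta_0,\delta_1,\delta_2$. Every such reward has form (iii). Those of form (i) or (ii) satisfy $\delta_1^2=\delta_0\delta_2$, and sums of them satisfy $\delta_1^2\le\delta_0\delta_2$ by the Cauchy–Schwarz inequality. The majority function has increments $0,1,0$. So its index theorem cannot be obtained even by adding together known cases of this kind.

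The index for (iii) does not depend on $G$, and one policy is therefore optimal for many objectives at once. Let $S=[0,1]$ and $Q(x)=x$. For $1\le k\le N-1$, let $G_k(q)$ be the probability of at least $k$ successes in independent trials with success probabilities $q_1,\ldots,q_{N-1}$. This polynomial is symmetric, multi-affine and nondecreasing. If $X(t)$ denotes the mark of a bandit after $t$ moves, the index is

$$I(\xi)=\sup_{\tau\ge1}\frac{E\{\alpha^\tau X(\tau)\}-X(0)}{E\sum_{t<\tau}\alpha^t}. \tag{6.1}$$

Suppose first that the bandits are components which never terminate, and that the mark of a component is its reliability. In each period one component is withdrawn for servicing or other use, and its state changes. A demand arrives at an independent time $T$ with $P(T=t)=(1-\alpha)\alpha^t$. The $N-1$ available components then work independently, with their current reliabilities. Let $Y$ be the number which work.

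COROLLARY 11. *Any index policy based on* (6.1) *maximises $P(Y\ge k)$ for every $k$ simultaneously. This remains true for components with their own actions, provided that each is operated under a dominating policy.*

PROOF. The probability $P(Y\ge k)$ is $1-\alpha$ times the expected total reward for $G=G_k$. Apply Theorems 3 and 4. □

The linear tax theorem gives this conclusion only for $EY$.

Next give terminal states the mark 1 and all other states the mark 0. Then (6.1) is the Gittins index for a unit reward on completion. Let $C_k$ be the time of the $k$th completion.

COROLLARY 12. *For $0<\alpha<1$, any such Gittins index policy maximises $E\alpha^{C_k}$ for every $k$ simultaneously.*

PROOF. The time $C_N$ is the sum of the lifetimes, whatever the policy. For $k<N$, the chosen bandit always has mark 0, so the total reward for $G_k$ is $(\alpha^{C_k}-\alpha^{C_N})/(1-\alpha)$. □

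EXAMPLES. The dependence on each idle bandit must be affine in a single function $Q$, and this is a real restriction. Let $N\ge3$ and $r_j=F(\sum_{i\ne j}x_i)$, with $F$ strictly increasing. For $S=\{0,1\}$, every such structure is indexable. For $S=\{0,1,2\}$, (5.6) forces successive increments of $F$ to have a constant ratio, so $F$ must be affine or a constant plus an exponential.

For an undiscounted example, let $H$ be a submodular function on the subsets of $\{1,\ldots,N\}$, and let $-\Phi$ be its multi-affine extension. Let $Q$ equal 1 on terminal states and 0 elsewhere. When $D$ is the set of terminated bandits, a step of bandit $j$ costs $R(x_j)\{H(D\cup\{j\})-H(D)\}$. By Theorem 10, one index policy is optimal for every such $H$. For bandits which terminate after one step, this is the greedy theorem of Edmonds (1970). When $H$ is a matroid rank function, the problem is to complete a basis at least expected cost, which is solved by Gupta, Jiang, Scully and Singla (2019). Theorem 10 also allows each influence $Q$ to take any real values and to rise and fall as its bandit evolves.

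Finally, neither of the two provisions mentioned in the Introduction can be dropped from the necessity statements. Let $\alpha<1$.

Suppose that the index could depend on the position of a bandit. If each $r_j$ is uniformly close to the constant $j$, then $\Delta_{(i,j,z)}>0$ for $i>j$, and pathwise interchange shows that a fixed priority order is optimal. An open set of structures would then qualify.

Suppose instead that terminal states were forbidden. Take $S=\{0,1\}$ and $r_j=x_j-\varepsilon_j$, where the functions $\varepsilon_j\ge0$ vanish unless $x_j=0$ and some other mark is 1. The Gittins policies for the reward $x_j$ always prefer mark 1 to mark 0. They never pay a penalty, and so remain optimal for every choice of the $\varepsilon_j$. Allowing bandits to terminate ensures that every value of every $r_j$ is actually collected in some family.

## REFERENCES

BERRY, D. A. and FRISTEDT, B. (1985). *Bandit Problems: Sequential Allocation of Experiments*. Chapman and Hall, London.

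CHEN, J. Y. and URGUN, C. (2026). Schedules and prioritization: A behavioral foundation for multi-armed bandits and stopping problems. arXiv:2606.12044.

CHEW, S. H. (1983). A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. *Econometrica* **51** 1065–1092.

CHOI, M. (2026). Understanding Pandora's rule: Why it works and when it works. arXiv:2612.02097.

EDMONDS, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications* 69–87. Gordon and Breach, New York.

ELIAZ, K., FERSHTMAN, D. and FRUG, A. (2024). On optimal scheduling. *Amer. Econ. J. Microeconomics* **16**(4) 475–522.

FISHBURN, P. C. (1983). Transitive measurable utility. *J. Econom. Theory* **31** 293–317.

GITTINS, J. C. (1979). Bandit processes and dynamic allocation indices (with discussion). *J. Roy. Statist. Soc. Ser. B* **41** 148–177.

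GITTINS, J. C. (1989). *Multi-Armed Bandit Allocation Indices*. Wiley, Chichester.

GLAZEBROOK, K. D. (1993). Indices for families of competing Markov decision processes with influence. *Ann. Appl. Probab.* **3** 1013–1032.

GUPTA, A., JIANG, H., SCULLY, Z. and SINGLA, S. (2019). The Markovian price of information. In *Integer Programming and Combinatorial Optimization*. Springer, Cham. arXiv:1902.07856.

NASH, P. (1980). A generalised bandit problem. *J. Roy. Statist. Soc. Ser. B* **42** 165–169.

OLSZEWSKI, W. and WEBER, R. (2015). A more general Pandora rule? *J. Econom. Theory* **160** 429–437.

ROTHKOPF, M. H. and SMITH, S. A. (1984). There are no undiscovered priority index sequencing rules for minimizing total delay costs. *Oper. Res.* **32** 451–456.

VARAIYA, P., WALRAND, J. C. and BUYUKKOC, C. (1985). Extensions of the multiarmed bandit problem: The discounted case. *IEEE Trans. Automat. Control* **AC-30** 426–439.

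WHITTLE, P. (1980). Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. Ser. B* **42** 143–149.
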